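\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Sharp Monte Carlo rates on the Brownian skeleton]{Sharp Monte Carlo rates for optimal stopping on a fixed Brownian skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a path-dependent optimal stopping problem on a fixed hitting-time skeleton of Brownian motion can be solved from $N$ independent paths and their rewards. The reward functional is bounded, Lipschitz in the Skorokhod metric, and accessed only through the sample. With $n\ge3$ periods, the minimax error for the value has order $N^{-\frac{n+2}{n(n+1)}}(\log N)^{-\frac n{n+1}}$. For the last continuation value in $L^1$, and for the loss of a learned stopping rule, the same holds without the logarithm. Hence no estimator based on the sample has the rate $N^{-2/(n+1)}\log N$ stated by Bezerra, Ohashi, Russo and de Souza. Longstaff--Schwartz schemes with architectures fixed in advance cannot exceed the smaller exponent $1/(n+1)$. If the skeleton of mesh $\epsilon$ in dimension $d$ runs up to the horizon $T$ with no bound on the number of periods, the minimax error for the value is $\exp\{-(\frac32+o(1))(\epsilon^2/(dT))^{1/3}(\log N)^{2/3}\}$.
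\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a $d$-dimensional Brownian motion, $X$ a state process adapted to it, and $F$ a non-anticipative functional. The optimal stopping problem
\begin{equation}\label{problem}
\sup_{\tau\le T}\E\big[F(\tau,X)\big]
\end{equation}
includes the pricing of American options with path-dependent payoffs or coefficients. In general it has no finite-dimensional Markov state. Le\~ao, Ohashi and Russo \cite{LOR} therefore replace $B$ by its \emph{skeleton}: the waiting times and directions of the successive moves of size $\epsilon$ made by its coordinates. Keeping the first $n=d\lceil T\epsilon^{-2}\rceil$ moves turns \eqref{problem} into an $n$-period problem, with value $V_0$, driven by a noise whose law is known.

The usual tool for such problems is the regression method of Longstaff and Schwartz \cite{LS}, whose error was bounded through learning theory by Egloff \cite{Eg} and Zanger \cite{Za}. Bezerra, Ohashi, Russo and de Souza \cite{BORS} carry this analysis over to the skeleton, using the whole history of the noise as the regressor. For bounded data that are Lipschitz in the Skorokhod metric, their Corollary 5.1 states that $N$ paths give
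\begin{equation}\label{claimed}
\E|\widehat V-V_0|=O\big(N^{-2/(n+1)}\log N\big).
\end{equation}

The classical lower bounds do not decide how far \eqref{claimed} can be improved. Glasserman and Yu \cite{GY1} study particular bases. The bounds of Stone \cite{St} for regression, and of Belomestny \cite{Be1,Be2} for optimal stopping, rely on responses that remain random once the observed state is given. On the skeleton all the randomness is observed, and the reward is a deterministic function of it.

In this work we find the exact rates at a fixed skeleton with $n\ge3$, for the regularity class of \cite{BORS} and for all methods that see the reward only along $N$ independent paths. Theorems \ref{lower} and \ref{upper} give the following minimax errors, up to constant factors.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
Data & Value & Stopping rule\\ \hline
paths and rewards & $N^{-\frac{n+2}{n(n+1)}}(\log N)^{-\frac n{n+1}}$ & $N^{-\frac{n+2}{n(n+1)}}$\\
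the part used by Longstaff--Schwartz & $N^{-\frac1{n+1}}(\log N)^{-\frac n{n+1}}$ & $N^{-\frac1{n+1}}$
\end{tabular}
\end{center}

\noindent The last column is also the rate for the last continuation value in $L^1$. Since
\[
\frac1{n+1}<\frac{n+2}{n(n+1)}<\frac2{n+1}\qquad(n\ge3),
\]
the Longstaff--Schwartz scheme can be improved by a power of $N$, but no estimator reaches \eqref{claimed}. Corollary \ref{single} shows that this remains so when the constant in \eqref{claimed} may depend on $F$. Theorem \ref{uncut} treats the skeleton up to time $T$ without the cut-off at $n$ moves. There no polynomial rate is possible, and we compute the leading constant in the logarithm of the minimax error.

The exponent in the first row has a simple meaning. A sample of $N$ points in dimension $n$ determines a Lipschitz reward to within $r=N^{-1/n}$. The unresolved part acts as noise of size $r$ in a regression on $n-1$ variables, so the effective sample size is $N/r^2$. The main step is to show that a Lipschitz function can really imitate such noise. Oscillations at scale $r$ are not enough, because nearby sample points share them. We superpose oscillations at all finer scales, so that every sample point has a random coefficient of its own.

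Several ingredients come from elsewhere. Our estimator first integrates an interpolant of the reward, as in the ``regression later'' method \cite{GY2}, and then regresses the residual. For a single integral this idea goes back to Bakhvalov \cite{Ba}; see \cite{KNS,LPSZ} for independent points, which achieve the optimal order in that problem. For an integral with $n-1$ parameters, freely chosen points give the rate $N^{-1/(n-1)}$ up to logarithms, by Heinrich and Sindambiwe \cite{HS}. Our exponent is strictly smaller. The logarithmic gain for the value uses moment matching and trigonometric approximation, both taken from Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL,HJM}. Wu and Rus \cite{WR} recently proved a logarithmic gap between estimating a stopping value and learning a policy on finite state spaces. They also use lower degrees for smaller corrections, as our estimator does implicitly.

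The restriction to independent paths matters. With nested simulation and a fixed number of periods, the error $N^{-1/2+o(1)}$ is available \cite{SW}; see also Chen and Goldberg \cite{CG}.

Section \ref{prelim} recalls the skeleton, and Section \ref{dp} defines the estimation problems. Lower bounds are proved in Section \ref{seclower} and upper bounds in Section \ref{secupper}. Section \ref{secuncut} removes the cut-off. The Appendix relates our reward classes to the Skorokhod metric.

\section{Preliminaries}\label{prelim}

Fix $d\ge1$, $\epsilon>0$ and $T>0$. Each coordinate of $B$ defines a renewal process, which jumps when that coordinate has moved by $\epsilon$ since the previous jump. These $d$ processes are independent, and the signs of the moves are fair coins independent of the times. Let $0=T_0<T_1<T_2<\cdots$ be the merged sequence. Let the \emph{mark} $\eta_j\in\mathbb I=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ be the direction of the move at $T_j$. With $\mathbb S=(0,\infty)\times\mathbb I$, put
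\[
\A_j=(T_1,\eta_1,T_2-T_1,\eta_2,\dots,T_j-T_{j-1},\eta_j)\in\mathbb S^j,
\]
and let $\rho_j$ be its law. For $b=(s_1,\iota_1,\dots,s_j,\iota_j)\in\mathbb S^j$, write $b_k$ for its first $k$ pairs and $t_k=s_1+\dots+s_k$. Set $D_j=\{b\in\mathbb S^j:t_j<T\}$. Vectors of waiting times carry the maximum norm $|\cdot|$.

Let $f$ be the density of the exit time of Brownian motion from $(-\epsilon,\epsilon)$, and let $H(s)=\int_s^\infty f$. It is classical (see e.g.\ \cite{BJ}) that $f$ is bounded, Lipschitz and positive on $(0,\infty)$, and that
\begin{equation}\label{exit}
\int_0^\infty e^{-us}f(s)\,ds=\frac1{\cosh(\epsilon\sqrt{2u})},\qquad \log f(s)\sim-\frac{\epsilon^2}{2s}\quad(s\downarrow0).
\end{equation}
Let $a_l=a_l(b)$ be the time elapsed at $t_j$ since the last jump of coordinate $l$, or since $0$ if there was none. By independence, the density of $\A_j$ at $b$ is
\begin{equation}\label{density}
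2^{-j}\prod_{\Delta}f(\Delta)\prod_{l=1}^dH(a_l),
\end{equation}
where $\Delta$ runs over the $j$ completed gaps of the $d$ renewal processes. Taking a ratio gives the transition density
\begin{equation}\label{kernel}
p(s,\pm\mathbf e_l\,|\,b)=\frac12\,\frac{f(a_l+s)}{H(a_l)}\prod_{l'\ne l}\frac{H(a_{l'}+s)}{H(a_{l'})}.
\end{equation}
For $d>1$ this differs from the formula in \cite[Theorem 2.1]{BORS}, which we do not use. For $b\in D_j$ and $s\le T$, the function \eqref{kernel} is bounded uniformly in $j$ and is Lipschitz in the waiting times when the marks are fixed. It is bounded below when $s$ stays away from $0$. We write $p(s|b)=\sum_\iota p(s,\iota|b)$, and $Pu(b)=\E[u(\A_{j+1})\,|\,\A_j=b]$.

\section{Dynamic programming and the information in a sample}\label{dp}

Until Section \ref{secuncut}, $n\ge3$ is a fixed integer and $m=n-1$. A \emph{reward} is a family $g$ of functions $g_j:D_j\to\mathbb R$, $0\le j\le n$. As in \cite{BORS}, it is frozen at the horizon:
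\[
Z_j(b)=g_{\ell(b)}(b_{\ell(b)}),\qquad \ell(b)=\max\{k\le j:t_k<T\},\qquad b\in\mathbb S^j.
\]
The value functions and continuation values are
\[
V_n=Z_n,\qquad U_j=PV_{j+1},\qquad V_j=Z_j\vee U_j\qquad(0\le j\le m).
\]

\begin{definition}
$\G(L)$ is the set of rewards with $|g_j|\le L$ such that, for each choice of marks, $g_j$ is $L$-Lipschitz in the waiting times.
\end{definition}

Let $d_S$ be the Skorokhod metric on c\`adl\`ag paths over $[0,T]$, that is,
\[
d_S(w,w')=\inf_\Theta\ \|\Theta-\mathrm{id}\|_\infty\vee\|w-w'\circ\Theta\|_\infty ,
\]
where $\Theta$ runs over increasing bijections of $[0,T]$. Write $w_t=w(\cdot\wedge t)$. The hypothesis of \cite{BORS} on a scalar equation $dX=\alpha(t,X_t)dt+\sigma(t,X_t)dB$ and a reward functional $F$ is the following.

\medskip
\noindent\textbf{Assumption III.} Each of $\alpha,\sigma,F$ is bounded by a constant $\Lambda$ and is $\Lambda$-Lipschitz for the distance $|t-t'|+d_S(w_t,w'_{t'})$.
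\medskip

The associated $g_j(b)$ is $F$ evaluated at time $t_j$ on the piecewise constant Euler path driven by $b$. If $X=B$, in any dimension, this path is $w^b=\epsilon\sum_{k\le j}\iota_k\one_{[t_k,T]}$. Let $\mathcal F$ be the set of functionals $F$ satisfying Assumption III with $\Lambda=1$, and associate with each of them the reward $g_j(b)=F(t_j,w^b)$.

\begin{proposition}\label{classes}
Let $L_0=(\epsilon\wedge1)/4$.
\begin{enumerate}
\item If $F\in\mathcal F$, then $g_j$ is $2j$-Lipschitz for fixed marks, so $g\in\G(2n)$.
\item Every $g\in\G(L_0)$ comes from some $F\in\mathcal F$. This also holds for infinite families $(g_j)_{j\ge0}$.
\item If $d=1$ and Assumption III holds, the Euler reward belongs to $\G(L)$ for some $L=L(\Lambda,\epsilon,T,n)$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix.

\subsection{Two samples and three risks}
The \emph{full sample} consists of $N$ independent copies of $(\A_n,Z_0,Z_1(\A_1),\dots,Z_n(\A_n))$. In the \emph{reduced sample}, $\A_n$ is replaced by $\A_m$ and all the rewards are kept. The Longstaff--Schwartz scheme of \cite{BORS} regresses observed rewards on $\A_j$ for $j\le m$. Its output is therefore a function of the reduced sample, for any architectures chosen in advance. These may be nonlinear and may depend on $N$.

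Estimators know $L$ and the law of the skeleton, and may be randomized. A \emph{learned rule} $\widehat\tau\le n$ is applied to a fresh path. Its decision at date $j$ may use the sample, and also $\A_j,Z_0,\dots,Z_j$ along that path. For either sample, define
\begin{gather*}
\mathcal R^{\rm val}_N=\inf_{\widehat V}\sup_{g\in\G(L)}\E|\widehat V-V_0|,\qquad
\mathcal R^{\rm con}_N=\inf_{\widehat U}\sup_{g\in\G(L)}\E\|\widehat U-U_m\|_{L^1(\rho_m)},\\
\mathcal R^{\rm stop}_N=\inf_{\widehat\tau}\sup_{g\in\G(L)}\big(V_0-\E Z_{\widehat\tau}\big).
\end{gather*}
All three risks are proportional to $L$. To treat both samples together, put
\begin{equation}\label{rate}
M=\begin{cases}N^{1+2/n}&\text{(full sample)},\\ N&\text{(reduced sample)},\end{cases}
\qquad
\mathfrak r_N=\frac1{\log N}\Big(\frac{\log N}M\Big)^{\frac1{n+1}} .
\end{equation}
Below, $N$ is large, and $C,c_0$ denote positive constants that do not depend on $N$ and may change between occurrences. The bandwidth in Sections \ref{seclower} and \ref{secupper} is
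\begin{equation}\label{band}
h=(\lambda/M)^{1/(n+1)},\qquad\text{where $\lambda$ is a positive constant or $\lambda=\log N$.}
\end{equation}

\section{Lower bounds for the Monte Carlo error}\label{seclower}

\subsection{Some testing theory}
Let $\mathcal C$ be a finite set and $\theta\in[-1,1]^{\mathcal C}$. We call an experiment \emph{affine} if it has the following form. One observes a variable $W$ whose law does not depend on $\theta$. Given $W$, one observes finitely many independent variables $Y_{c,a}$, $c\in\mathcal C$, with laws
\[
(1+\theta_c\varphi_{c,a})\,\nu_{c,a},\qquad |\varphi_{c,a}|\le1,\qquad\int\varphi_{c,a}\,d\nu_{c,a}=0 .
\]
The index sets, the functions $\varphi_{c,a}$ and the probability measures $\nu_{c,a}$ may depend on $W$. We set $S_c=\sum_a\int\varphi_{c,a}^2\,d\nu_{c,a}$.

\begin{lemma}\label{assouad}
In an affine experiment with $\theta$ uniform on $\{-1,1\}^{\mathcal C}$, every statistic $u\in[0,1]$ satisfies $\E[\theta_cu]\le(\E S_c/2)^{1/2}$.
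\end{lemma}

\begin{proof}
Condition on $W$ and on the other coordinates of $\theta$. The Hellinger affinity between the cases $\theta_c=\pm1$ is $\prod_a\int(1-\varphi_{c,a}^2)^{1/2}d\nu_{c,a}\ge1-S_c$. Their total variation distance is thus at most $\sqrt{2S_c}$. The conditional mean of $\theta_cu$ is at most half this distance. Now apply Jensen's inequality.
\end{proof}

We use the following consequence of Bernstein's theorem on the approximation of $|x|$; see \cite{LNS} and \cite[Lemma 1]{CL}. There is $c_1>0$ such that, for every integer $K\ge1$, two symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ have the same moments up to order $K$ and satisfy
\begin{equation}\label{bernstein}
\int x^+\,d\mu_1-\int x^+\,d\mu_0\ge c_1/K .
\end{equation}

\begin{lemma}\label{fuzzy}
For each $N$, consider an affine experiment with $|\mathcal C|\le N$ and $\PP(S_c>C_1\log N)\le3N^{-2}$ for all $c$. Let $h>0$, let $p_c\ge0$ have sum $\bar p>0$, and let $V$ be a random variable defined jointly with the observations. Suppose that
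\[
\sup_\theta\E_\theta\Big|V-h\sum_cp_c\theta_c^+\Big|=o\Big(\frac{h\bar p}{\log N}\Big),\qquad
\max_cp_c=o\Big(\frac{\bar p}{\log^2N}\Big).
\]
Then there is $c_0=c_0(C_1)>0$ such that, for large $N$ and a suitable prior on $\theta$, every estimator satisfies $\PP(|\widehat V-V|\ge c_0h\bar p/\log N)\ge1/3$.
\end{lemma}

\begin{proof}
Take $K=\lceil4e(C_1\vee1)\log N\rceil$ and the priors $\mu_j^{\otimes\mathcal C}$, $j=0,1$. Given $W$, the blocks $(Y_{c,a})_a$ are independent. The density of block $c$ with respect to $\bigotimes_a\nu_{c,a}$ is
\[
\sum_A\Big(\int x^{|A|}d\mu_j\Big)\prod_{a\in A}\varphi_{c,a},
\]
where $A$ runs over sets of indices. The products are orthogonal. If $S_c\le C_1\log N$, the squared $L^2$ distance between the two densities is therefore at most
\[
4\sum_{k>K}\frac{S_c^k}{k!}\le4\sum_{k>K}4^{-k}\le4^{1-K}.
\]
Hence the two laws of the observations are within $3/N+N2^{-K}=o(1)$ in total variation.

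The variance of $\sum_cp_c\theta_c^+$ is at most $\bar p\max_cp_c$. So under prior $j$, $V$ differs from $h\bar p\int x^+d\mu_j$ by $o(h\bar p/\log N)$ in mean. By \eqref{bernstein}, these two constants are at least $c_1h\bar p/K$ apart. Mix the priors equally, and test $j$ by choosing the constant nearer to $\widehat V$. This test errs with probability at least $1/2-o(1)$. When it errs, $|\widehat V-V|\ge c_1h\bar p/(4K)$, except on an event of probability $o(1)$.
\end{proof}

\subsection{Lipschitz rewards that imitate noise}
Fix a closed cube $Q\subset\{s\in(0,\infty)^n:t_n<T\}$. Let $Q'=Q_0\times I$, with $Q_0\subset\mathbb R^m$, be the concentric cube of half the side. We write a vector of waiting times as $(x,s)\in\mathbb R^m\times\mathbb R$. We take $g_j=0$ for $j<n$ and $g_n=G$, where $G$ vanishes when $(x,s)\notin Q$. Then
\begin{equation}\label{plus}
Z_0=\dots=Z_m=0,\qquad Z_n=G,\qquad V_0=\int U_m^+\,d\rho_m .
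\end{equation}

Let $\psi(u)=\prod_k(1-|u_k|)^+$, in any dimension. Place in $Q'$ a largest product grid of cubes of side $2h$, with centres $(x_c,y_a)$, $c\in\mathcal C$. The cubes with a given $c$ form a \emph{column}. Put
\[
\phi_c(x)=\psi\big((x-x_c)/h\big),\qquad \chi_a(s)=\psi\big((s-y_a)/h\big).
\]
Note that $|\mathcal C|\asymp h^{-m}=o(N)$.

\begin{proposition}\label{construction}
For either sample there are constants $C,\delta>0$, independent of $\lambda$, and a function $q$ on $\mathbb S^m$ with $1/C\le q\le1$ when $x\in Q_0$, such that the following holds for large $N$. To each $\theta\in[-1,1]^{\mathcal C}$ corresponds a random $G$ as above, and
\begin{enumerate}
\item the reward belongs to $\G(C)$;
\item $\E_\theta\|U_m-h\sum_c\theta_c\phi_cq\|_{L^1(\rho_m)}\le hN^{-\delta}$;
\item the sample is a function of an affine experiment in which
\[
\E S_c\le C\lambda,\qquad \PP(S_c>C\lambda+4\log N)\le3N^{-2}.
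\]
\end{enumerate}
\end{proposition}

\begin{proof}
Parts 1--3 concern the full sample and Part 4 the reduced one. We use the following bound, which follows from $e^y\le1+2y$ on $[0,1]$. If $\zeta_1,\dots,\zeta_N\in[0,1]$ are adapted and have conditional means at most $\mu/N$, then
\begin{equation}\label{chernoff}
\PP\Big(\sum_i\zeta_i>2\mu+y\Big)\le e^{-y}.
\end{equation}

\textbf{Part 1: the reward.} Put $r=N^{-1/n}$. By \eqref{band},
\begin{equation}\label{scales}
h\le r,\qquad Nh^m=N^{\frac2{n(n+1)}+o(1)},\qquad r^{3/2}=h\,N^{-\frac{n-1}{2n(n+1)}+o(1)} .
\end{equation}
For $l\ge0$, let $r_l=2^{-l}r$, and let $\Gamma_l$ be the set of points of $r_l\mathbb Z^n$ within distance $r_l$ of $Q'$. Let $\omega_{c,a}\in\{-1,1\}$ have mean $\theta_c$, and let $\xi_{l,z}$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. All these variables are independent. Whatever the marks, set
\begin{equation}\label{G}
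G(x,s)=h\sum_{c,a}\omega_{c,a}\phi_c(x)\chi_a(s)
+\sum_{l\ge0}2^{-l/4}r_l\sum_{z\in\Gamma_l}\xi_{l,z}\,\psi\Big(\frac{(x,s)-z}{r_l}\Big).
\end{equation}
This function vanishes off $Q$. The first sum is $2n$-Lipschitz. At most $2^n$ terms of level $l$ are nonzero at any point, so level $l$ is $2^{n+1}n2^{-l/4}$-Lipschitz. This proves (1).

Let $q(b)=\sum_a\int\chi_a(s)p(s|b)\,ds$. Then $\E_\theta U_m(b)=h\sum_c\theta_c\phi_c(x)q(b)$. For fixed $x$, at most $C/r_l$ bumps of level $l$ contribute to $U_m(b)$, and each has integral at most $Cr_l$ against $p(s|b)ds$. The first sum in \eqref{G} is handled in the same way. Thus
\[
\operatorname{Var}_\theta U_m(b)\le Ch^3+C\sum_lr_l^3\le Cr^3,
\]
and (2) follows from \eqref{scales}.

\textbf{Part 2: private coefficients.} Let $\mathbf s_i\in\mathbb R^n$ be the waiting times of path $i$, and let $R_i=\min_{i'\ne i}|\mathbf s_i-\mathbf s_{i'}|>0$. Suppose that $\mathbf s_i$ lies in a column. Let $l_i$ be the least $l\ge0$ with $2r_l\le R_i$, and let $z_i\in\Gamma_{l_i}$ be a lattice point nearest to $\mathbf s_i$. The bump indexed by $(l_i,z_i)$ is at least $2^{-n}$ at $\mathbf s_i$ and vanishes at every other sample point. We call its coefficient \emph{private}. It enters the reward of path $i$ with a factor
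\[
\tau_i\ge2^{-n}2^{-5l_i/4}r\ge c_0\,r\,(1\vee r/R_i)^{-5/4},
\]
because $2^{l_i}\le1\vee4r/R_i$.

Let $W$ consist of the paths and of all the non-private $\xi_{l,z}$. The choice of the private indices depends only on the paths. So, given $W$, the private coefficients remain independent with their original law. Rewards of paths outside the columns are determined by $W$.

Let $Y_{c,a}$ list the final rewards of the paths in cube $(c,a)$. Given $W$, these lists are independent, with laws $\frac{1+\theta_c}2\nu^++\frac{1-\theta_c}2\nu^-$. Here $\nu^\pm$ is the product law of the variables
\[
(\text{a function of }W)\ \pm\ h(\phi_c\chi_a)(\mathbf s_i)+\tau_i\xi_{l_i,z_i}.
\]
This is an affine experiment with $\nu_{c,a}=(\nu^++\nu^-)/2$. Identifying the measures with their densities, we have
\[
\int\varphi_{c,a}^2\,d\nu_{c,a}=\frac12\int\frac{(\nu^+-\nu^-)^2}{\nu^++\nu^-}
\le\int\big(\sqrt{\nu^+}-\sqrt{\nu^-}\big)^2\le\pi^2\sum_{i\text{ in cube }(c,a)}\frac{h^2}{\tau_i^2}.
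\]
The last step uses two facts. The squared Hellinger distance is subadditive on products, and the square root of the density of $\xi$ has a derivative of $L^2$ norm $\pi/2$. The left side is also at most $1$. If $E$ denotes column $c$, we obtain
\begin{equation}\label{Sc}
S_c\le\sum_i\one_{\{\mathbf s_i\in E\}}\,\mathcal I(R_i),\qquad
\mathcal I(u)=1\wedge C\frac{h^2}{r^2}\Big(1\vee\frac ru\Big)^{5/2}.
\end{equation}

\textbf{Part 3: the information in a column.} Let $R_i'$ be the distance from $\mathbf s_i$ to the nearest earlier point, with $R_1'=\infty$. Let $S'$ be the sum in \eqref{Sc} with $R_i'$ in place of $R_i$. Define $S''$ in the same way with later points. Then $S_c\le S'+S''$, and $S'$ and $S''$ have the same law.

For $u\le r$, the $u$-neighbourhood of $E$ has probability at most $C_2(u\vee h)^m$, where $C_2\ge1$. Let $\mathcal E_i$ be the event that, for every $l$, at most $3C_2N(r_l\vee h)^m$ of the first $i$ points lie within $r_l$ of $E$. It suffices to control the radius $h$ and the $O(\log N)$ radii $r_l\ge h$. By \eqref{chernoff},
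\[
\PP(\mathcal E_N^c)\le C(\log N)e^{-Nh^m},
\]
which by \eqref{scales} is smaller than any negative power of $N$.

A ball of radius $r_l$ meets $E$ in a set of volume at most $Cr_l(r_l\wedge h)^m$. Hence, on $\mathcal E_{i-1}$,
\[
\PP(\mathbf s_i\in E,\ R_i'\le r_l\mid\mathbf s_1,\dots,\mathbf s_{i-1})
\le CN(r_l\vee h)^m\,r_l\,(r_l\wedge h)^m=Ch^m2^{-nl}.
\]
The variable $\zeta_i=\one_{\mathcal E_{i-1}}\one_{\{\mathbf s_i\in E\}}\mathcal I(R_i')$ therefore has conditional mean at most
\[
C\frac{h^{m+2}}{r^2}\Big(1+\sum_{l\ge0}2^{(5/2-n)l}\Big)\le\frac{C\lambda}N .
\]
The series converges because $n\ge3$. We have $S'=\sum_i\zeta_i$ on $\mathcal E_N$, and $S'\le N$ always. Taking expectations, and applying \eqref{chernoff} with $y=2\log N$, gives (3).

\textbf{Part 4: the reduced sample.} For $|\tau|\le1$, let $\Upsilon_\tau$ be the piecewise linear function on $[0,8]$ through
\[
(0,0),\ (1,1),\ (3+\tau,1),\ (5+\tau,-1),\ (7,-1),\ (8,0).
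\]
Its integral is $2\tau$. Let $\chi$ be a fixed Lipschitz function of $x$, equal to $1$ on $Q_0$ and to $0$ off the projection of $Q$. Let $\pi_b=\int_Ip(s|b)ds$, and let $\Phi_b$ be the distribution function of the density $p(s|b)/\pi_b$ on $I$. Define
\[
G(b,s,\iota)=\chi(x)\,\one_I(s)\,\Upsilon_{\tau(x)}\big(8\Phi_b(s)\big),\qquad \tau(x)=h\sum_c\theta_c\phi_c(x).
\]
The properties of \eqref{kernel} give (1). Moreover $U_m=\pi_b\tau(x)/4$, which is (2) with $q=\pi_b/4$.

Suppose that $x$ lies in the base of column $c$. Given $\A_m=b$, the law of $Z_n$ has atoms of mass $\pi_b(2\pm\tau(x))/8$ at $\pm1$, and its remaining part does not depend on $\theta$. So this law is affine in $\theta_c$, with $|\varphi|\le h/2$. Let $W$ contain all the observed $\A_m$ and the rewards of the paths outside the bases. Then $S_c$ is at most $h^2$ times a binomial variable of mean at most $CNh^m$. Since $Nh^{m+2}=\lambda$, (3) follows from \eqref{chernoff}.
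\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
Fix $d,\epsilon,T,L$ and $n\ge3$. For either sample and all large $N$,
\[
\mathcal R_N^{\rm val}\ge c_0\,\mathfrak r_N,\qquad
\mathcal R_N^{\rm con}\wedge\mathcal R_N^{\rm stop}\ge c_0M^{-1/(n+1)} .
\]
\end{theorem}

\begin{proof}
By scaling, we may take $L$ to be the constant in Proposition \ref{construction}(1). Put $p_c=\int\phi_cq\,d\rho_m\asymp h^m$, so that $\bar p\asymp1$. By \eqref{plus},
\begin{equation}\label{Vapprox}
\E_\theta\Big|V_0-h\sum_cp_c\theta_c^+\Big|\le hN^{-\delta}.
\end{equation}
For $\lambda=\log N$ we have $h/\log N=\mathfrak r_N$. Lemma \ref{fuzzy} then gives a random reward supported in $Q$ under which every estimator satisfies
\begin{equation}\label{bayes}
\PP(|\widehat V-V_0|\ge c_0\mathfrak r_N)\ge1/3 .
\end{equation}

Next, let $\lambda$ be a constant so small that $\E S_c\le1/8$, and let $\theta$ be uniform on $\{-1,1\}^{\mathcal C}$. By \eqref{Vapprox}, $\E V_0=h\bar p/2+o(h)$. A learned rule sees only zero rewards before date $n$. So the probability that it reaches date $n$ along $b\in\mathbb S^m$ is a statistic $u(b)\in[0,1]$. Put $u_c=p_c^{-1}\int u\phi_cq\,d\rho_m$. By Lemma \ref{assouad},
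\[
\E Z_{\widehat\tau}=\E\int uU_m\,d\rho_m=h\sum_cp_c\,\E[\theta_cu_c]+o(h)\le h\bar p/4+o(h).
\]
The mean loss is thus at least $h\bar p/4-o(h)$. Finally, given $\widehat U$, consider the rule that stops at $n$ if $\widehat U>0$ and at $m$ otherwise. For the rewards \eqref{plus} it loses at most $\|\widehat U-U_m\|_{L^1(\rho_m)}$, so the same bound holds for $\mathcal R_N^{\rm con}$.
\end{proof}

\begin{corollary}\label{single}
Let $n\ge3$, let $(\widehat V_N)$ be any sequence of estimators for one of the two samples, and let $0<a_N\to0$. There is a single $F\in\mathcal F$ for which
\[
\limsup_{N\to\infty}\frac{\E|\widehat V_N-V_0|}{a_N\mathfrak r_N}=\infty .
\]
In particular, \eqref{claimed} fails for some $F\in\mathcal F$.
\end{corollary}

\begin{proof}
Choose cubes $Q_1,Q_2,\dots$ whose projections on the first $m$ coordinates are disjoint. Let $\kappa_j$ be the constant in \eqref{bayes} for $Q_j$ and $L=L_0/2$. Choose large integers $N_1<N_2<\cdots$ with $\kappa_j\ge ja_{N_j}$, and independent random rewards $G_j$ satisfying \eqref{bayes} at $N_j$. The sum $G=\sum_jG_j$ belongs to $\G(L_0)$. By \eqref{plus}, its value is the sum of the values of the $G_j$.

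Given the other summands, a sample for $G$ can be simulated from a sample for $G_j$. So $\widehat V_{N_j}$, minus the values of the other summands, is a randomized estimator for the $j$th problem. Let $\pi_j(G)$ be the conditional probability, given $G$, that $|\widehat V_{N_j}-V_0|\ge\kappa_j\mathfrak r_{N_j}$. Then $\E\pi_j(G)\ge1/3$. By the reverse Fatou lemma, $\limsup_j\pi_j(G)\ge1/3$ for some $G$. Proposition \ref{classes}(2) provides $F$.
\end{proof}

\begin{remark}
The exponent in \eqref{claimed} is that of the mean \emph{squared} error in Lipschitz regression on $n-1$ variables, which suggests a missing square root. The architectures of \cite{BORS} are truncated at levels defined by norms of the unknown rewards and continuation values. Our statements apply to any levels chosen without further knowledge of $F$.
\end{remark}

\section{Estimators that attain the lower bounds}\label{secupper}

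We take $L=1$. Norms $\|\cdot\|_p$ refer to the appropriate $\rho_j$. For both samples, $N^{-1/m}=o(\mathfrak r_N)$.

\subsection{A pilot approximation}

\begin{lemma}\label{pilot}
From the first $\lfloor N/2\rfloor$ observations one can compute functions $\widetilde Z_j:\mathbb S^j\to[-1,1]$, $0\le j\le n$, and a bounded function $\overline Y\ge|Z_n-\widetilde Z_n|$, such that
\[
\E\|\widetilde Z_j-Z_j\|_1\le CN^{-1/m}\quad(j\le m),\qquad \E\|\overline Y\|_{5/2}\le C\sqrt{N/M}.
\]
\end{lemma}

\begin{proof}
Define a distance between $b,b'\in\mathbb S^j$ as follows. It is $1\wedge\max_{k\le\ell}|s_k-s_k'|$ if $\ell(b)=\ell(b')=\ell$ and the first $\ell$ marks agree, and it is $1$ otherwise. The function $Z_j$ is $2$-Lipschitz for this pseudometric. Let $\widetilde Z_j(b)$ be the reward of a nearest observed history, at distance $R(b)$. Then $|\widetilde Z_j-Z_j|\le2R$.

For $u\le1$, the space $\mathbb S^j$ splits into at most $Cu^{-j}$ sets $A$ of diameter at most $u$. Therefore
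\begin{equation}\label{nn}
\E\rho_j(R>u)\le\sum_A\rho_j(A)(1-\rho_j(A))^{\lfloor N/2\rfloor}\le\frac{Cu^{-j}}N .
\end{equation}
Integration gives $\E\|R\|_p^p\le CN^{-p/k}$ whenever $j\le k$ and $p<k$. Use $(p,k)=(1,m)$ for $j\le m$. For the full sample, use $(p,k)=(5/2,n)$ at $j=n$ and put $\overline Y=2R$. For the reduced sample, put $\widetilde Z_n=0$ and $\overline Y=1$.
\end{proof}

Let $Y=Z_n-\widetilde Z_n$, and let $\E'$ denote expectation given the pilot observations. From the remaining observations we use an independent Poisson number with mean $N_0=N/4$. The probability that too few remain is exponentially small. Since the final estimates are clipped to $[-1,1]$, we may ignore this event. The paths used then form a Poisson process $\Pi$ on $\mathbb S^n$ with intensity $N_0\rho_n$.

For $l\ge0$, partition $D_m$ according to the marks and the grid of side $2^{-l}h$, and discard null cells. The resulting partitions $\mathcal P_l$ are nested, and $|\mathcal P_l|\le C2^{lm}h^{-m}$. For $b$ in a cell $A\in\mathcal P_l$, let $k_l=\one_A/\rho_m(A)$, viewed as a function on $\mathbb S^n$. Put
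\[
u_l(b)=\int k_lZ_n\,d\rho_n,\qquad v_l(b)=N_0^{-1/2}\|k_l\overline Y\|_2 ,
\]
and $v_l=0$ off $D_m$. The function $v_l$ is known from the pilot. For both samples, $k_lY$ is observed at the points of $\Pi$.

\begin{lemma}\label{cells}
We have $|u_l-U_m|\le C2^{-l}h$ on $D_m$, and $\E\|v_l\|_{10/9}\le C2^{lm/2}h\lambda^{-1/2}$.
\end{lemma}

\begin{proof}
On $D_m$,
\[
U_m(b)=g_m(b)+\sum_\iota\int_0^{T-t_m}\big(g_n(b,s,\iota)-g_m(b)\big)\,p(s,\iota|b)\,ds .
\]
For fixed marks, the integrand is bounded and Lipschitz, and the upper limit is Lipschitz. So $U_m$ is Lipschitz on $D_m$ for fixed marks. The first claim follows because $u_l$ is its average over a cell.

For $A\in\mathcal P_l$, let $y_A=\int_{A\times\mathbb S}\overline Y^{5/2}d\rho_n$. By H\"older's inequality, $v_l^2\le N_0^{-1}\rho_m(A)^{-9/5}y_A^{4/5}$ on $A$. Hence
\[
\int v_l^{10/9}d\rho_m\le N_0^{-5/9}\sum_Ay_A^{4/9}\le\Big(\frac{|\mathcal P_l|}{N_0}\Big)^{5/9}\Big(\sum_Ay_A\Big)^{4/9}.
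\]
Thus $\|v_l\|_{10/9}\le(|\mathcal P_l|/N_0)^{1/2}\|\overline Y\|_{5/2}$. Now use Lemma \ref{pilot} and $Mh^m=\lambda h^{-2}$.
\end{proof}

\subsection{Error estimates}

\begin{theorem}\label{upper}
Fix $d,\epsilon,T,L$ and $n\ge3$. For either sample and all large $N$,
\[
\mathcal R_N^{\rm val}\le C\,\mathfrak r_N,\qquad
\mathcal R_N^{\rm con}\vee\mathcal R_N^{\rm stop}\le CM^{-1/(n+1)} .
\]
\end{theorem}

\begin{proof}
Once some $\widehat U_j$ is available, we continue backwards by $\widehat U_{j-1}=P(\widetilde Z_j\vee\widehat U_j)$ and finish with $\widehat V=Z_0\vee\widehat U_0$. Then
\begin{equation}\label{back}
\|\widehat U_{j-1}-U_{j-1}\|_1\le\|\widehat U_j-U_j\|_1+\|\widetilde Z_j-Z_j\|_1 .
\end{equation}

\textbf{Part 1: continuation value and stopping rule.} Take $\lambda=1$. Off $D_m$ we have $U_m=Z_m$, and we set $\widehat U_m=\widetilde Z_m$. On $D_m$ we set
\[
\widehat U_m=\int k_0\widetilde Z_n\,d\rho_n+\frac1{N_0}\sum_{y\in\Pi}k_0(y)Y(y).
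\]
Under $\E'$, this has mean $u_0$ and variance at most $v_0^2$. Lemmas \ref{pilot} and \ref{cells}, together with \eqref{back}, give $\E\|\widehat U_j-U_j\|_1\le Ch$ for all $j\le m$.

Let $\widehat\tau$ be the first $j\le m$ with $Z_j\ge\widehat U_j$, or $n$ if there is none. By telescoping,
\[
V_0-\E Z_{\widehat\tau}=\sum_{j\le m}\E\big[\one_{\{\widehat\tau=j\}}(V_j-Z_j)+\one_{\{\widehat\tau>j\}}(V_j-U_j)\big].
\]
The $j$th integrand is at most $|\widehat U_j-U_j|$, so the loss is at most $Ch$.

\textbf{Part 2: estimating exponentials.} From now on $\lambda=\log N$. Let $\kappa>0$ be a small constant, $J=\lceil\kappa\log N\rceil$ and $\varrho=2^{-m}$. For $b\in D_m$ and $z\in\mathbb C$, put
\begin{gather*}
\mathbf k_z=k_0+\sum_{l=1}^Jz^l(k_l-k_{l-1}),\qquad u(z)=u_0+\sum_{l=1}^Jz^l(u_l-u_{l-1}),\\
v=\frac h{\sqrt{\log N}}+2\sum_{l=0}^J\varrho^lv_l,\qquad t_*=\frac{\kappa^2\sqrt{\log N}}v .
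\end{gather*}
Set $v=0$ off $D_m$. We have $u(1)=u_J$, and Lemma \ref{cells} gives
\begin{equation}\label{three}
\sup_{|z|\le3/2}|u(z)-u_0|\le C_3h,\qquad
\sup_{|z|=\varrho}\frac{\|\mathbf k_zY\|_2}{\sqrt{N_0}}\le v,\qquad
\E\|v\|_{10/9}\le\frac{Ch}{\sqrt{\log N}},
\end{equation}
where $C_3$ does not depend on $\kappa$. For real $t$, define the entire function
\[
\Psi_t(z)=\exp\Big(\ii t\int\mathbf k_z\widetilde Z_n\,d\rho_n\Big)\prod_{y\in\Pi}\Big(1+\frac{\ii t\,\mathbf k_z(y)Y(y)}{N_0}\Big).
\]
For bounded complex $\varphi$, the Poisson process satisfies $\E'\prod_{y\in\Pi}(1+\varphi(y))=\exp(N_0\int\varphi\,d\rho_n)$. Applying this to $\Psi_t(z)$ and to $|\Psi_t(z)|^2$ gives
\begin{equation}\label{poisson}
\E'\Psi_t(z)=e^{\ii tu(z)},\qquad
\E'\big|\Psi_t(z)-e^{\ii tu(z)}\big|^2=\big|e^{\ii tu(z)}\big|^2\Big(e^{t^2\|\mathbf k_zY\|_2^2/N_0}-1\Big).
\end{equation}

Let $\widehat e_t$ be the Taylor polynomial of degree $J$ of $\Psi_t$ at $0$, evaluated at $z=1$. Suppose that $|t|\le t_*$, so that $|t|h\le\kappa^2\log N$ and $t^2v^2\le\kappa^4\log N$. Apply Cauchy's estimate to $e^{\ii tu(z)}-e^{\ii tu_0}$ on $|z|=3/2$. For small $\kappa$, it yields
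\begin{equation}\label{bias}
\big|\E'\widehat e_t-e^{\ii tu_J}\big|\le2(2/3)^J\,C_3|t|h\,e^{C_3|t|h}\le C|t|hN^{-\kappa/3}.
\end{equation}
Next, use Cauchy's formula on $|z|=\varrho$, Minkowski's inequality and \eqref{poisson}. For small $\kappa$, they yield
\begin{equation}\label{sd}
\big(\E'|\widehat e_t-\E'\widehat e_t|^2\big)^{1/2}\le2\varrho^{-J}e^{C_3|t|h}\,|t|v\,e^{t^2v^2/2}\le C|t|vN^{m\kappa}.
\end{equation}

\textbf{Part 3: the value.} Extend $y\mapsto y^+$ from $[-2,2]$ to a continuous, piecewise linear function of period $8$. Its Fourier series is $\sum_t\gamma_te^{\ii ty}$, where $t\in\frac\pi4\mathbb Z$ and $|\gamma_t|\le Ct^{-2}$ for $t\ne0$. Set $\widehat V_m=\widetilde Z_m$ off $D_m$. On $D_m$ set
\[
\widehat V_m=\widetilde Z_m+\gamma_0+\operatorname{Re}\sum_{0<|t|\le t_*}\gamma_t\,e^{-\ii t\widetilde Z_m}\,\widehat e_t .
\]
We have $\sum_{|t|>t_*}|\gamma_t|\le C/t_*$ and $\sum_{|t|\le t_*}|t\gamma_t|\le C\log N$. Compare $\E'\widehat V_m$ with $\widetilde Z_m+(u_J-\widetilde Z_m)^+=\widetilde Z_m\vee u_J$. By \eqref{bias},
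\[
|\E'\widehat V_m-V_m|\le|\widetilde Z_m-Z_m|+C2^{-J}h+\frac{Cv}{\sqrt{\log N}}+ChN^{-\kappa/3}\log N .
\]
By \eqref{three}, the expected $L^1$ norm of the right side is at most $Ch/\log N=C\mathfrak r_N$.

It remains to treat $\Xi=\widehat V_m-\E'\widehat V_m$. By \eqref{sd}, its standard deviation at $b$ is at most $Cv(b)N^{m\kappa}\log N$. Its restrictions to different cells $A\in\mathcal P_0$ are independent under $\E'$, since they depend on disjoint parts of $\Pi$. One more step of the recursion averages over these cells. Indeed, $P\one_A\le Ch$ on $\mathbb S^{m-1}$, so H\"older's inequality gives
\[
\Big(\sum_A\big(P(v\one_A)\big)^2\Big)^{1/2}\le\Big(\sum_A\big(P(v\one_A)\big)^{10/9}\Big)^{9/10}\le Ch^{1/10}\big(P(v^{10/9})\big)^{9/10}.
\]
Integrating against $\rho_{m-1}$ and using Jensen's inequality, we get
\[
\E\|P\Xi\|_1\le CN^{m\kappa}(\log N)\,h^{1/10}\,\E\|v\|_{10/9}.
\]
Since $h\le N^{-1/(n+2)}$, this is $o(\mathfrak r_N)$ when $m\kappa<1/(10(n+2))$. Thus $\widehat U_{m-1}=P\widehat V_m$ has mean $L^1$ error at most $C\mathfrak r_N$. The recursion \eqref{back} completes the proof.
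\end{proof}

Theorems \ref{lower} and \ref{upper} and Proposition \ref{classes} together give the rates announced in the Introduction.

\begin{corollary}
Fix $\epsilon,T$ and $n\ge3$. Replace $\G(L)$ by $\mathcal F$, in any dimension, or by the class of all scalar problems satisfying Assumption III with a given $\Lambda\ge1$. Then, for either sample,
\[
\mathcal R_N^{\rm val}\asymp\mathfrak r_N,\qquad \mathcal R_N^{\rm con}\asymp\mathcal R_N^{\rm stop}\asymp M^{-1/(n+1)} .
\]
\end{corollary}

\begin{example}
The first discretization in \cite[Example 5.1]{BORS} has $n=55$ periods, for which the exponent in \eqref{claimed} is $1/28$. In the worst case over the class, a Longstaff--Schwartz scheme has exponent at most $1/56$. The best estimator based on the full sample has exponent $57/3080\approx1/54.04$.
\end{example}

\section{The skeleton without a cut-off}\label{secuncut}

Keeping only $n$ moves discards exercise dates on the event $\{T_{n+1}<T\}$. We now keep them all. For $F\in\mathcal F$, define $g_j$ and $Z_j$ for every $j\ge0$ as before. Let $V^\infty=\sup_\tau\E Z_\tau(\A_\tau)$, where $\tau$ runs over the finite stopping times of $(\A_j)_{j\ge0}$. The sample consists of $N$ independent skeletons with all their rewards.

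\begin{theorem}\label{uncut}
Fix $d,\epsilon,T$, and put $\beta=\epsilon^2/(dT)$. Then
\[
\lim_{N\to\infty}\frac1{(\log N)^{2/3}}\,\log\ \inf_{\widehat V}\sup_{F\in\mathcal F}\E|\widehat V-V^\infty|=-\frac32\,\beta^{1/3}.
\]
\end{theorem}

\begin{proof}
In this proof, $C$ and $c_0$ depend only on $d,\epsilon,T$.

\textbf{Part 1: upper bound.} By \eqref{exit} and Markov's inequality with $\sqrt{2u}=k\epsilon/T$, a given coordinate makes at least $k$ moves before $T$ with probability at most $2^ke^{-k^2\epsilon^2/(2T)}$. Sum over $k_1+\dots+k_d=j$ and use $\sum_l k_l^2\ge j^2/d$. This gives
\[
\rho_j(D_j)\le\pi_j:=C^je^{-\beta j^2/2}.
\]

For $b\in D_j$, let $\widetilde g_j(b)$ be the reward of the nearest observed history in $D_j$ with the same marks. Let $R(b)$ be its distance, capped at $1$. If there is no such history, put $\widetilde g_j=0$ and $R=1$. By Proposition \ref{classes}(1), $|\widetilde g_j-g_j|\le2jR$. As in \eqref{nn},
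\[
\E\rho_j\big(D_j\cap\{R>u\}\big)\le\pi_j\wedge\frac{(C/u)^j}N .
\]
Hence $\E\int_{D_j}R\,d\rho_j$ is at most $C\pi_j^{1-1/j}N^{-1/j}$ for $j\ge2$, and at most $CN^{-1/2}$ for $j=1$.

Let $\widehat V$ be the value of the stopping problem with reward $\widetilde g$. For every $0<\beta'<\beta$,
\begin{align*}
\E|\widehat V-V^\infty|&\le\sum_{j\ge1}\E\int_{D_j}|\widetilde g_j-g_j|\,d\rho_j
\le CN^{-1/2}+\sum_{j\ge2}C^j\exp\Big(-\frac{\beta j^2}2-\frac{\log N}j\Big)\\
&=O\Big(\exp\big(-\tfrac32\beta'^{1/3}(\log N)^{2/3}\big)\Big).
\end{align*}
The last step uses $\min_{y>0}(\beta'y^2/2+y^{-1}\log N)=\frac32\beta'^{1/3}(\log N)^{2/3}$.

\textbf{Part 2: lower bound.} Take $n=\lceil(\beta^{-1}\log N)^{1/3}\rceil$ and $m=n-1$. Consider the histories with the cyclic marks $\mathbf e_1,\dots,\mathbf e_d,\mathbf e_1,\dots$ and with waiting times in
\[
Q=\big[T/n-2T/n^2,\ T/n-T/n^2\big]^n .
\]
They lie in $D_n$. All their completed gaps have order $1/n$, and all but at most $d$ of them equal $(1+O(1/n))dT/n$. By \eqref{exit} and \eqref{density}, the density of $\A_n$ equals $\exp(-(1+o(1))\beta n^2/2)$ uniformly on this set. Let $\pi^*$ be its supremum there, and define $h$ by $N\pi^*(2h)^m=1$. Since $\log N\sim\beta n^3$,
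\[
h=\exp\big(-(1+o(1))\beta n^2\big).
\]

Place the grid of side $2h$ in $Q$. Let $G$ be the first sum in \eqref{G} for the cyclic marks, and $0$ for all other marks. Put $g_j=0$ for $j<n$ and $g_j(b)=G(b_n)$ for $j\ge n$. Then $V^\infty=\int(PG)^+d\rho_m$. By Proposition \ref{classes}(2), the reward $L_0g/(2n)$ comes from some $F\in\mathcal F$.

We check the hypotheses of Lemma \ref{fuzzy}. Taking the paths as $W$ gives an affine experiment with $|\mathcal C|\le(2h)^{-m}=N\pi^*\le N$. Each occupied cube contributes at most $1$ to $S_c$, and the other cubes contribute nothing. So $S_c$ is bounded by a binomial variable with mean at most $1$. By \eqref{chernoff}, $\PP(S_c>3\log N)\le3N^{-2}$.

For $b\in\mathbb S^m$ with cyclic marks and $x$ in the projection of $Q$, let $\iota$ be the next cyclic mark. Put $q_a(b)=\int\chi_a(s)p(s,\iota|b)ds$ and $q=\sum_aq_a$; for other $b$ put $q=0$. On the former set, \eqref{exit} and \eqref{kernel} give $q_a\le Ch$ and $q\ge e^{-Cn}$. Therefore $\sum_a\omega_{c,a}q_a$ has mean $\theta_cq$ and variance at most $Chq\le Che^{Cn}q^2$. With $p_c=\int\phi_cq\,d\rho_m$, we get
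\[
\E_\theta\Big|V^\infty-h\sum_cp_c\theta_c^+\Big|\le h\bar p\,(Che^{Cn})^{1/2}=o\Big(\frac{h\bar p}{\log N}\Big).
\]
Moreover $p_c\le\pi^*(2h)^m=1/N$. The Lebesgue integral of $\sum_{c,a}\phi_c\chi_a$ lies between $(T/(4n^2))^n$ and $1$, so $\bar p=\exp(-(1+o(1))\beta n^2/2)$. Hence Lemma \ref{fuzzy} applies. After rescaling, the minimax error is at least
\[
\frac{c_0\,h\bar p}{n\log N}=\exp\big(-(\tfrac32+o(1))\beta n^2\big),
\]
and $\beta n^2\sim\beta^{1/3}(\log N)^{2/3}$.
\end{proof}

\section{Final Remarks}

For Skorokhod-Lipschitz rewards and $n\ge3$ periods, access to the last increment of the skeleton multiplies the effective sample size by $N^{2/n}$, and no use of the paths gains more. The existence of a polynomial rate is itself due to the cut-off. Like \eqref{claimed}, our results concern $N\to\infty$ at a fixed mesh, and we have not tracked the constants as $\epsilon\to0$. Our estimators integrate against the known law of the skeleton, so they attain the optimal sample size but carry no guarantee on arithmetic cost. The lower bound for $U_m$ holds a fortiori in the $L^2$ norm used in \cite{BORS}. The matching upper bound is proved only in $L^1$.

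\section{Appendix}

\begin{proof}[Proof of Proposition \ref{classes}]
Let $b,b'\in D_j$ have the same marks, with vectors of waiting times $s,s'$. The piecewise linear time change that fixes $0$ and $T$ and sends each $t_k$ to $t_k'$ moves points by at most $j|s-s'|$. Suppose that two step paths take the values $x_k$ and $x_k'$ from the times $t_k$ and $t'_k$ respectively, for $0\le k\le j$. Their Skorokhod distance is then at most
\begin{equation}\label{steps}
j|s-s'|\vee\max_{k\le j}|x_k-x_k'| .
\end{equation}
Together with $|t_j-t_j'|\le j|s-s'|$, this proves (1).

For (3), let $\gamma_k$ be the Euler path stopped at $t_k$. Its values satisfy
\[
x_k=x_{k-1}+\alpha(t_{k-1},\gamma_{k-1})\,s_k+\sigma(t_{k-1},\gamma_{k-1})\,\epsilon\iota_k .
\]
Assumption III, the bound $s_k\le T$ and \eqref{steps} give
\[
|x_k-x_k'|\le C|s-s'|+C\max_{i<k}|x_i-x_i'| .
\]
By induction, each $x_k$ is Lipschitz in $s$. By \eqref{steps} and Assumption III, so is $g_j$.

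For (2), let $b\in D_j$ and $b'\in D_{j'}$ be arbitrary. If $d_S(w^b,w^{b'})\ge\epsilon/2$, then
\[
|g_j(b)-g_{j'}(b')|\le2L_0\le d_S(w^b,w^{b'}).
\]
Otherwise, consider any $\Theta$ with $\|w^b-w^{b'}\circ\Theta\|_\infty<\epsilon/2$. At each time, the jumps of $w^b$ and $w^{b'}\circ\Theta$ differ by less than $\epsilon$. These jumps belong to $\{0\}\cup\epsilon\mathbb I$, so they coincide. Hence $j=j'$, the marks agree, and $\Theta(t_k)=t_k'$ for all $k$. It follows that $|s-s'|\le2d_S(w^b,w^{b'})$, and again $|g_j(b)-g_j(b')|\le d_S(w^b,w^{b'})$.

Thus $w^b\mapsto g_j(b)$ is $1$-Lipschitz for $d_S$ on the set of all skeleton paths. By McShane's extension theorem and truncation, it extends to a $1$-Lipschitz function $\bar g$ on all c\`adl\`ag paths, with values in $[-1,1]$. The functional $F(t,w)=\bar g(w_t)$ belongs to $\mathcal F$ and has reward $g$.
\end{proof}

\end{document}
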